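# A Short Convergence Proof for Asynchronous Byzantine-Robust Stochastic Aggregation with Variance Reduction

Claude

*Autonomous unpublished manuscript*

Abstract— **Zhu, Huang, Zhao and Xu proved that their method AsynRSA-VR converges linearly to an error ball whose size does not depend on the gradient noise. We give a short, self-contained proof of this theorem with the same step size, Lyapunov function, rate and constants. The proof rests on one identity: apart from the attack, the mean update is a convex combination of a subgradient step on the penalized objective and a gradient step on the server's regularizer. Attacks and absences then form a single bias, which is absorbed by completing one square. The argument also gives a somewhat sharper error bound.**

## I. Introduction

In distributed learning, a server trains a model from messages sent by clients. Some clients may be Byzantine, meaning that their messages are arbitrary, and the honest ones may miss many rounds. A convergence guarantee has to account for both.

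One defense replaces averaging by a robust statistic, such as Krum [2] or the trimmed mean [3]. Another penalizes disagreement with a norm, so that each message has bounded influence. This idea comes from robust consensus [4] and underlies the RSA method of Li et al. [5].

With a constant step size, gradient noise enlarges the final error of such methods. Wu et al. [7] removed this contribution for the geometric median by using SAGA [6]. Peng et al. [8] and Hu et al. [9] did so for norm penalties on decentralized networks with full participation. Zhu et al. [1] combined RSA with SAGA and random participation, and called the result AsynRSA-VR.

The convergence proof in [1] is the only one we know for that theorem. It derives separate recursions for the clients and the server, matches their cross terms, and tunes two applications of Young's inequality. Short analyses of SAGA itself are available [10]–[12], but they do not cover adversarial messages or the bias caused by absent clients.

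**Our contributions.** We prove [1, Theorem 1] in full from a single expansion of the squared error. The main step is identity (9) for the mean update. It shows that $q$ attackers and $r$ regular clients, each regular client being present with probability $\gamma$, bias the server no more than

$$m:=q+(1-\gamma)r$$

attackers could. Separate recursions, tuning parameters and an imported variance bound are then unnecessary. The algorithm, the theorem and the Lyapunov function are due to [1]. Remark 3 credits the other ingredients that we reuse.

## II. Problem Formulation and Algorithm

We recall the setting of [1]. There is one server, a set $\mathcal R$ of $r$ regular clients, and $q$ Byzantine clients. Client $i\in\mathcal R$ has a model $x_i\in\mathbb R^d$ and a loss $f_i=\frac1J\sum_{j=1}^J f_i(\cdot\,;j)$. The server has a model $x_0\in\mathbb R^d$ and a regularizer $f_0$. We stack the models as $x=[x_i;x_0]$. Sums over $i$ run over $\mathcal R$, and $\|\cdot\|$ is the Euclidean norm.

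For $\lambda>0$ and $p\ge1$, the target $x^*$ is the minimizer of $f+h$, where

$$f(x):=\sum_i f_i(x_i)+f_0(x_0),\qquad h(x):=\lambda\sum_i\|x_i-x_0\|_p. \tag{1}$$

AsynRSA-VR starts from a given $x^0$ and table points $\phi_{i,j}^0=x_i^0$. Let $\theta_i^k\in\{0,1\}$ indicate whether client $i$ is active in round $k$. An active client draws a sample $j$, computes

$$g_i^k=\nabla f_i(x_i^k;j)-\nabla f_i(\phi_{i,j}^k;j)+\frac1J\sum_{l=1}^J\nabla f_i(\phi_{i,l}^k;l), \tag{2}$$

and sets $\phi_{i,j}^{k+1}=x_i^k$. All other table points are kept. The models move by

$$x_i^{k+1}=x_i^k-\alpha\,\theta_i^k\,(g_i^k+s_i^k), \tag{3a}$$

$$x_0^{k+1}=x_0^k-\alpha\Big(\nabla f_0(x_0^k)+\sum_i\theta_i^ku_i^k+b^k\Big). \tag{3b}$$

Here $s_i^k$ and $u_i^k$ are subgradients of $\lambda\|\cdot\|_p$ at $x_i^k-x_0^k$ and $x_0^k-x_i^k$, respectively, fixed before the draws of round $k$. The attack $b^k$ is a sum of at most $q$ subgradients of $\lambda\|\cdot\|_p$, one for each Byzantine message.

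As in [1, Eq. (28)], the regular subgradients are understood to form a subgradient of $h$:

$$s^k:=\Big[s_i^k;\ \sum_i u_i^k\Big]\in\partial h(x^k). \tag{4}$$

This holds whenever $u_i^k=-s_i^k$, for example for $p=1$ with $\operatorname{sign}(0)=0$. Section IV-A shows that the theorem is false without this convention.

Put $D:=\lambda\sqrt d$. Since $\|y\|_p\le\|y\|_1\le\sqrt d\,\|y\|$, the function $\lambda\|\cdot\|_p$ is $D$-Lipschitz. Therefore

$$\|s_i^k\|\le D,\qquad \|u_i^k\|\le D,\qquad \|b^k\|\le qD. \tag{5}$$

We use nothing else about the attackers. In particular, they may take part in every round.

## III. Convergence Analysis

**Assumption 1.** *The functions $f_0$ and $f_i$, $i\in\mathcal R$, are $\mu$-strongly convex.*

**Assumption 2.** *The gradients of $f_0$ and of every $f_i(\cdot\,;j)$ are $L$-Lipschitz.*

**Assumption 3.** *Given the past, each regular client is active with probability $\gamma\in(0,1]$ and, if active, draws its sample uniformly.*

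**Remark 1.** *Assumptions 1 and 2 are those of [1], so individual sample losses need not be convex. Assumption 3 records the sampling rule of [1, Algorithm 1], under which the unbiasedness assumed there is automatic.*

We need one textbook inequality, and only for $f_0$.

**Lemma 1** (see [13, Theorem 2.1.5])**.** *Let $\psi$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $a=\nabla\psi(y)-\nabla\psi(z)$. Then $\|a\|^2\le L\langle a,y-z\rangle$.*

*Proof.* The function $\psi-\langle\nabla\psi(z),\cdot\rangle$ is minimized at $z$, and a gradient step from $y$ with step size $1/L$ lowers it by at least $\|a\|^2/(2L)$. Hence $\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle\ge\|a\|^2/(2L)$. Exchange $y$ and $z$, and add. □

Set

$$\eta:=\frac{\mu L}{\mu+L},\qquad c:=\frac{2J\eta\alpha}{3},\qquad C:=16\gamma r+16r^2+2q^2.$$

The Lyapunov function of [1] is

$$T^k:=\|x^k-x^*\|^2+cS^k,\qquad S^k:=\frac1J\sum_i\sum_{j=1}^J\|\phi_{i,j}^k-x_i^*\|^2. \tag{6}$$

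**Theorem 1** (Theorem 1 in [1])**.** *Under Assumptions 1–3, if $0<\alpha\le\frac{\mu}{12J(\mu+L)L}$, then for every $k\ge0$,*

$$\mathbb E[T^k]\le(1-\gamma\eta\alpha)^k\,T^0+\Delta_1, \tag{7}$$

*where*

$$\Delta_1=\frac{\lambda^2d}{\gamma\eta}\left(\alpha C+\frac{q^2+(1-\gamma)r^2}{\eta}\right). \tag{8}$$

*Proof.* The argument is given in Appendix I. □

**Remark 2.** *Formula (8) is exactly [1, Eq. (12)]. Our proof also allows $q^2+(1-\gamma)r^2$ to be replaced by $m^2/(2-\gamma)$, which is never larger. When $q=0$, this term then vanishes quadratically as $\gamma\to1$, rather than linearly.*

**Remark 3.** *From [1] we keep the table recursion, the use of monotonicity of $\partial h$, and the weights $4,4,2$ in the second moment. Centering the SAGA estimator at the optimum goes back to [6]. Combining a mean, a second moment and a memory recursion is the standard scheme of [10]. Stacked updates, and the view of a lost link as a benign Byzantine fault, appear for example in [9]. What we add is identity (9) and the resulting joint treatment of attacks and absences. We do not need the variance bound [1, Eq. (13b)] imported from [7], or the refined strong-convexity inequality [1, Eq. (18)].*

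## IV. Examples

Two scalar examples ($d=J=1$) explain the convention (4) and the quantity $m$. Neither is used in the proof.

### A. Inconsistent Subgradients

Take $r=\gamma=\mu=L=1$, $q=0$, $f_0(y)=f_1(y)=y^2/2$ and $x^0=x^*=0$. Suppose that, contrary to (4), client and server both select the subgradient $-\lambda$ at a tie. Their models stay equal and follow $y\mapsto(1-\alpha)y+\alpha\lambda$, so $\|x^k-x^*\|^2\to2\lambda^2$. For $\alpha<1/32$, this exceeds $\Delta_1=64\alpha\lambda^2$.

### B. Absent Clients Act as Attackers

Take $f_i(y)=\frac\mu2y^2+\lambda y$ and $f_0(y)=\frac\mu2y^2-r\lambda y$. Then $f(x)+h(x)\ge\frac\mu2\|x\|^2$, with equality at $0$, so $x^*=0$. Start from $x_i^0=0<x_0^0$, and let all attackers report a value above $x_0^k$ in every round. The regular clients stay at $0$, while

$$x_0^{k+1}=(1-\alpha\mu)x_0^k+\alpha\lambda\Big(q+\sum_i(1-\theta_i^k)\Big)>0.$$

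Each absent client thus contributes exactly as much as an attacker. It follows that $\mathbb E[x_0^k]\to m\lambda/\mu$, so any valid error bound is at least $m^2\lambda^2/\mu^2$.

## V. Conclusions

The convergence theorem for AsynRSA-VR follows from the mean and the second moment of one stacked update. Attacks and absences enter the mean through the single number $m=q+(1-\gamma)r$, and quadratic dependence of the error on $m$ cannot be avoided for this algorithm.

## Appendix I
## Proof of Theorem 1

*Proof.* Fix $k$, condition on the past, and drop the index $k$. Write (3) as $x^{k+1}=x-\alpha G$, and put

$$e:=x-x^*,\qquad U:=\sum_i\|e_i\|^2,\qquad a:=\nabla f_0(x_0)-\nabla f_0(x_0^*).$$

By optimality, $s^*:=-\nabla f(x^*)$ lies in $\partial h(x^*)$. Since $h$ is $D$-Lipschitz in each client block and $rD$-Lipschitz in the server block, $\|s_i^*\|\le D$ and $\|s_0^*\|\le rD$.

**Bounding $\langle\mathbb E[G],e\rangle$.** The two table terms in (2) cancel on averaging over $j$, so

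$$\mathbb E[G]=\gamma\big(\nabla f(x)+s\big)+\big[\,0;\ (1-\gamma)\nabla f_0(x_0)+\mathbb E[b]\,\big]. \tag{9}$$

Monotonicity of $\partial h$, followed by strong convexity of the $f_i$, gives

$$\langle\nabla f(x)+s,e\rangle\ge\langle\nabla f(x)+s^*,e\rangle\ge\mu U+\langle a,e_0\rangle.$$

In the last term of (9), substitute $\nabla f_0(x_0)=a-s_0^*$ and note that $\|\mathbb E[b]-(1-\gamma)s_0^*\|\le mD$. Hence

$$\langle\mathbb E[G],e\rangle\ge\gamma\mu U+\langle a,e_0\rangle-mD\|e_0\|. \tag{10}$$

**Bounding $\mathbb E\|G\|^2$.** Let $Y_{i,j}:=\nabla f_i(\phi_{i,j};j)-\nabla f_i(x_i^*;j)$, and let $\bar Y_i$ be its average over $j$. An inactive client has $G_i=0$. For a client that is active with sample $j$, which has probability $\gamma/J$, and for the server,

$$
\begin{aligned}
G_i&=\big(\nabla f_i(x_i;j)-\nabla f_i(x_i^*;j)\big)+(s_i-s_i^*)+(\bar Y_i-Y_{i,j}),\\
G_0&=a+\Big(\sum_i\theta_iu_i-s_0^*\Big)+b.
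\end{aligned}
$$

The first terms have squared norms at most $L^2\|e_i\|^2$ and, by Lemma 1, $L\langle a,e_0\rangle$. The middle terms have norms at most $2D$ and $2rD$. For the last terms, $\|b\|\le qD$ and

$$\frac1J\sum_{i,j}\|\bar Y_i-Y_{i,j}\|^2\le\frac1J\sum_{i,j}\|Y_{i,j}\|^2\le L^2S.$$

Applying $\|v_1+v_2+v_3\|^2\le4\|v_1\|^2+4\|v_2\|^2+2\|v_3\|^2$ to every block yields

$$\mathbb E\|G\|^2\le\gamma L^2(4U+2S)+4L\langle a,e_0\rangle+CD^2. \tag{11}$$

**Bounding $\mathbb E[T^{k+1}]$.** Each $\phi_{i,j}$ is replaced by $x_i$ with probability $\gamma/J$, so $\mathbb E[S^{k+1}]=S+\frac\gamma J(U-S)$. Expanding $\|e-\alpha G\|^2$ gives

$$\mathbb E[T^{k+1}]=T-2\alpha\langle\mathbb E[G],e\rangle+\alpha^2\,\mathbb E\|G\|^2+\tfrac23\gamma\eta\alpha\,(U-S).$$

Insert (10), (11) and $T=U+\|e_0\|^2+cS$:

$$
\begin{aligned}
\frac{\mathbb E[T^{k+1}]-(1-\gamma\eta\alpha)T}{\alpha}
\le{}&\gamma\big(4\alpha L^2+\tfrac53\eta-2\mu\big)U+\gamma\big(2\alpha L^2+c\eta-\tfrac23\eta\big)S\\
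&+\gamma\eta\|e_0\|^2-2(1-2\alpha L)\langle a,e_0\rangle+2mD\|e_0\|\\
&+\alpha CD^2.
\end{aligned} \tag{12}
$$

The step-size condition reads $12J\alpha L^2\le\eta$, and $\eta\le\min\{\mu,L\}$. Thus $\alpha L^2\le\eta/12$ and $c\le\eta^2/(18L^2)\le\frac12$, so the coefficients of $U$ and $S$ are nonpositive. Also $2\alpha L\le\eta/L$, so strong convexity of $f_0$ gives

$$(1-2\alpha L)\langle a,e_0\rangle\ge(1-\eta/L)\,\mu\|e_0\|^2=\eta\|e_0\|^2.$$

The second line of (12) is therefore at most

$$2mD\|e_0\|-(2-\gamma)\eta\|e_0\|^2\le\frac{m^2D^2}{(2-\gamma)\eta}\le\frac{\big(q^2+(1-\gamma)r^2\big)D^2}{\eta}. \tag{13}$$

The first inequality completes the square. The second is Cauchy–Schwarz for $m=q+(1-\gamma)r$ with weights $1$ and $1-\gamma$.

By (8) and $D^2=\lambda^2d$, we have shown that

$$\mathbb E[T^{k+1}]\le(1-\gamma\eta\alpha)\,T^k+\gamma\eta\alpha\,\Delta_1.$$

Since $0<\gamma\eta\alpha<1$, taking total expectations and inducting on $k$ proves (7). Stopping at the middle term of (13) gives the sharper bound of Remark 2. □
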